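**Research Article**

Claude

*Autonomous unpublished manuscript*

# A Frobenius Criterion for the Quadratic Variation of Hierarchical Double Nets

The double net $\{x_{s,t}\}$ of Yao, Liou, and Chen converges in norm to a point $x_t$ as $s\to0$. As $t\to0$, the path $x_t$ converges to a solution of a hierarchical equilibrium problem, selected by a contraction $f$. We determine, in every real Hilbert space and without smoothness assumptions, the contractions for which this path has finite quadratic variation for all data. They are exactly those for which $I-f$ satisfies the Frobenius integrability condition almost everywhere on every three-dimensional affine subspace. The condition is automatic in the plane. In higher dimensions it holds exactly when the selected solution always minimizes one fixed function. If it fails by an amount $\tau>0$, we construct a smooth convex minimization problem whose path has infinite $(2+\tau/200)$-variation. For a fixed contraction coefficient and small $\tau$, the linear dependence on $\tau$ is optimal. Finally, for fixed upper-level data, the inner net $s\mapsto x_{s,t}$ has finite quadratic variation for all lower-level data either for every $t$ or for at most two values of $t$.

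## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A,B:H\to H$ are inverse strongly monotone, and $F$ is a monotone bifunction on $H\times H$. Write $EP(F,B)$ for the set of $z$ such that $F(z,y)+\langle Bz,y-z\rangle\ge0$ for all $y\in H$. Let $\Omega$ be the solution set of the problem

$$x^*\in EP(F,B),\qquad \langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in EP(F,B).\tag{1.1}$$

Given a contraction $f$ with coefficient $\rho\in[0,1)$, Yao, Liou, and Chen [1] studied the net

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)(x_{s,t}-\lambda Ax_{s,t})\big]+(1-s)T_r(x_{s,t}-rBx_{s,t}),\quad s,t\in(0,1),\tag{1.2}$$

where $T_r$ is the resolvent of $F$. They showed that $x_t=\lim_{s\to0}x_{s,t}$ and $x^*=\lim_{t\to0}x_t\in\Omega$ exist in norm.

Some natural improvements are known to be impossible for schemes of this type. For the related net of Moudafi and Maingé [2], the joint limit need not exist [3]. Rates of convergence are not computable in general [4], although rates of metastability are available [5].

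We consider an improvement that does not refer to the speed of the parameter. For $q\ge1$, the $q$-variation of the path is

$$V_q=\sup\Big\{\sum_i\|x_{t_{i+1}}-x_{t_i}\|^q:\ \tfrac12\ge t_1>t_2>\dots>t_N>0\Big\},\tag{1.3}$$

and we use the same definition for other paths. Finiteness of $V_q$ implies norm convergence, and it bounds the number of successive jumps of size $\varepsilon$ by $V_q\varepsilon^{-q}$.

*Example 1.1.* If $f\equiv u$, then $\|x_{t'}-x_t\|^2\le\|x_{t'}-u\|^2-\|x_t-u\|^2$ for $t'<t$, so $V_2<\infty$. This is the classical argument of Halpern [6]. The length $V_1$ of such a Tikhonov path can be infinite, as shown by Torralba [7]; see also [8].

The identity behind Example 1.1 is lost for a general contraction. The same difficulty is known for Galerkin methods. Feischl [9] proved that the sum of $N$ squared increments is $O(N^{1-\delta})$ for inf-sup stable linear problems, and Feischl and Niederkofler [10] treated monotone nonlinear equations. Gantumur [11] constructed an indefinite problem whose increments are not square summable. That example uses an infinite nest of subspaces, and these results do not decide which individual operators have square summable increments.

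We answer this question for (1.2). Put $G=I-f$. For a three-dimensional affine subspace $E$, let $G_E$ be the restriction of $G$ to $E$, projected orthogonally onto the directions of $E$. This is a Lipschitz vector field on $E$ with exactly one zero. The *twist* of $f$ is

$$\tau(f)=\sup_E\ \operatorname*{ess\,sup}_{E}\ \frac{|\langle G_E,\operatorname{curl}G_E\rangle|}{2\|G_E\|},\tag{1.4}$$

with $\tau(f)=0$ if $\dim H\le2$. Thus $\tau(f)=0$ is the Frobenius condition for the hyperplanes $(Gx)^\perp$. Wherever a vector field $V$ is differentiable,

$$\langle\operatorname{curl}V,v\times w\rangle=\langle V'v,w\rangle-\langle V'w,v\rangle.\tag{1.5}$$

Hence $\|\operatorname{curl}G_E\|\le2\rho$ and $\tau(f)\le\rho$.

*Example 1.2.* If $f$ is a gradient, then $\tau(f)=0$. The same is true if $G$ is a gradient multiplied by a smooth positive function.

*Example 1.3.* If $\dim H\ge3$ and $f(x)=Lx+b$ with $L$ linear, then $\tau(f)=\frac12\|L-L^*\|$. The inequality $\le$ follows from (1.5). Conversely, given orthonormal $v,w$, take a unit vector $e\perp v,w$ and a point $x$ with $Gx=e$. On $E=x+\operatorname{span}\{v,w,e\}$, the quotient in (1.4) is continuous at $x$ and equals $\frac12|\langle(L-L^*)v,w\rangle|$ there.

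We prove that $V_2<\infty$ for all data if and only if $\tau(f)=0$. Otherwise $V_q=\infty$ for some data and an explicit $q>2$. The counterexamples are smooth unconstrained convex minimization problems, and they exist already in $\mathbf R^3$.

*Remark 1.4.* Several ideas come from elsewhere. For affine $f$, the ordered sets used below are close relatives of vertical curves in the Heisenberg group. Antonelli and Young [12] constructed such curves with Hausdorff dimension greater than two, by letting the planar projection gain area at every scale. We use that mechanism, with a variant of Lévy's curve [13] as the projection, and carry it out for an arbitrary Lipschitz field. Lemma 2.6 is a form of the Lipschitz Frobenius theorem [14, 15], which we prove in the version needed here. For smooth fields, the link between integrability, absence of cycles, and existence of a utility function is classical in consumer theory [16].

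## 2. Preliminaries

As in [1], the bifunction $F:H\times H\to\mathbf R$ is subject to four conditions:

- (F1) it vanishes on the diagonal;
- (F2) $F(x,y)+F(y,x)\le0$;
- (F3) it is upper hemicontinuous in the first variable;
- (F4) it is convex and lower semicontinuous in the second variable.

Its resolvent $T_rx$ is the unique $z$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y$.

We call $(F,A,B,\lambda,r)$ *admissible* if (F1)–(F4) hold, $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone, $0<\lambda<2\alpha$, $0<r<2\beta$, and $\Omega\ne\emptyset$. *Minimization data* are admissible data with $F=0$, $B=0$, $\lambda=r=1$, and $A=\nabla\psi$ for a convex $C^\infty$ function $\psi$.

Put $\mu=1-\rho$. The map $G$ is $\mu$-strongly monotone and $2$-Lipschitz. The map $f_t=tf+(1-t)(I-\lambda A)$ is a contraction, and we put $G_t=I-f_t=tG+(1-t)\lambda A$.

**Lemma 2.1** (see [1, Theorem 3.1 and (3.31)]). *For admissible data, $T=T_r(I-rB)$ is nonexpansive, and the norm limits $x_t$ and $x^*$ exist. The point $x_t\in EP(F,B)$ satisfies $\langle G_tx_t,z-x_t\rangle\ge0$ for all $z\in EP(F,B)$, and $x^*$ is the fixed point of $P_\Omega f$.*

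**Lemma 2.2** (see [17, Section 6.6.1]). *Let $V:\mathbf R^3\to\mathbf R^3$ be Lipschitz and $\varepsilon>0$. There is a $C^1$ map that has the same value and derivative as $V$ outside a set of measure less than $\varepsilon$.*

A *viscosity path of $f$* is a map $x:(0,1]\to H$ that has a norm limit $\bar x$ at $0$ and satisfies $-\varepsilon Gx(\varepsilon)\in Mx(\varepsilon)$ for some monotone, possibly multivalued, operator $M$. By Lemma 2.1:

- $x_t$ is a viscosity path of $f$, with $\varepsilon=t/(1-t)$ and $M=\lambda A+N_{EP(F,B)}$, where $N$ denotes the normal cone;
- $s\mapsto x_{s,t}$ is a viscosity path of $f_t$, with $\varepsilon=s/(1-s)$ and $M=I-T$.

Write $x\preceq x'$ if $\langle Gx,x'-x\rangle\ge0$. This relation need not be transitive. It implies

$$\langle G(x+u(x'-x)),x'-x\rangle\ge\mu u\|x'-x\|^2,\qquad0\le u\le1.\tag{2.1}$$

A *chain* is a sequence with $x_i\preceq x_j$ for all $i<j$.

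**Lemma 2.3.** *A viscosity path satisfies $x(\varepsilon)\preceq x(\delta)$ for $\delta<\varepsilon$, and it is Lipschitz on each interval $[\varepsilon_0,1]$ with $\varepsilon_0>0$. It is constant if $G\bar x=0$.*

*Proof.* Let $\Delta=x(\delta)-x(\varepsilon)$. Monotonicity of $M$ gives $\langle\varepsilon Gx(\varepsilon)-\delta Gx(\delta),\Delta\rangle\ge0$, so

$$(\varepsilon-\delta)\langle Gx(\varepsilon),\Delta\rangle\ge\delta\mu\|\Delta\|^2.$$

This proves the first assertion and the estimate $\|\Delta\|\le(\varepsilon-\delta)\|Gx(\varepsilon)\|/(\delta\mu)$. Taking $\varepsilon=1$ shows that the path is bounded on $[\varepsilon_0,1]$, and the Lipschitz property follows. Letting $\delta\to0$ gives $x(\varepsilon)\preceq\bar x$. If $G\bar x=0$, then (2.1) with $u=1$ forces $x(\varepsilon)=\bar x$. $\square$

Thus, to prove $V_q<\infty$, we may assume that $G\bar x\ne0$ and consider only chains in a small neighborhood of $\bar x$. The next lemma is a converse.

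**Lemma 2.4.** *Suppose that $x_i\to x_\infty$ and $\langle Gx_i,x_j-x_i\rangle>0$ for $1\le i<j\le\infty$. There is a convex $C^\infty$ function $\psi$, with $1$-Lipschitz gradient and a nonempty bounded set of minimizers, that has the following property. The zeros $x(\varepsilon)$ of $\nabla\psi+\varepsilon G$, $0<\varepsilon\le1$, form a path with $V_q=\infty$ for every $q\geq1$ such that $\sum_i\|x_{i+1}-x_i\|^q=\infty$.*

*Proof.* Let $\chi=0$ on $(-\infty,0]$ and $\chi'(u)=e^{-1/u}$ for $u>0$. Then $\chi$ is convex and smooth, its derivatives are bounded, and $0\le\chi',\chi''\le1$. Put

$$\delta_i=\inf_{j>i}\langle Gx_i,x_j-x_i\rangle>0,\qquad\ell_i(x)=\delta_i-\langle Gx_i,x-x_i\rangle\quad(i\ge1).$$

Put also $\ell_0(x)=\sqrt{1+\|x\|^2}-R$, with $R$ so large that $\ell_0(x_j)\le0$ for all $j$. Then $\ell_i(x_j)\le0$ whenever $0\le i<j\le\infty$.

Let $K\ge2$ bound all the norms $\|Gx_i\|$. Choose positive weights $w_i$ recursively, so small that

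$$\sum_{i\ge0}w_i\le K^{-2},\qquad K\sum_{j>i}w_j\le2^{-i}\mu\varepsilon_i\quad(i\ge1),\qquad\text{where }\varepsilon_i=w_i\chi'(\delta_i).$$

The numbers $\varepsilon_i$ decrease to $0$. The function $\psi=\sum_{i\ge0}w_i\,\chi\circ\ell_i$ is nonnegative, convex, and smooth, and its Hessian has norm at most $1$. It vanishes at $x_\infty$, and its zeros lie in the bounded set $\{\ell_0\le0\}$. Moreover,

$$\nabla\psi(x_i)+\varepsilon_iGx_i=-\sum_{j>i}w_j\chi'(\ell_j(x_i))\,Gx_j .$$

The right side has norm at most $2^{-i}\mu\varepsilon_i$, and $\nabla\psi+\varepsilon_iG$ is $\mu\varepsilon_i$-strongly monotone. Hence $\|x(\varepsilon_i)-x_i\|\le2^{-i}$, and Minkowski's inequality finishes the proof. $\square$

By the Baillon–Haddad theorem [18], $\nabla\psi$ is $1$-inverse strongly monotone. So $\psi$ defines minimization data, and for these data (1.2) gives $x_{s,t}=x_t=x(t/(1-t))$.

**Lemma 2.5.** *Let $V$ be a vector field on a Euclidean three-space, differentiable at $x_0$. Assume that $V(x_0)\ne0$ and $0<\langle V'(x_0)v,v\rangle\le2\|v\|^2$ for $v\ne0$. Let $\tau_0$ be the value of $|\langle V,\operatorname{curl}V\rangle|/(2\|V\|)$ at $x_0$. There is a linear isomorphism $L$, defined on $\mathbf C\times\mathbf R$, such that $W(x)=L^*V(x_0+Lx)$ satisfies*

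$$W(0)=(0,1),\qquad\langle W'(0)v,w\rangle=\operatorname{Re}(\bar vw)+\omega\operatorname{Im}(\bar vw)\quad(v,w\in\mathbf C),\tag{2.2}$$

*with $\omega\ge\tau_0/2$. Here $\mathbf C$ is identified with $\mathbf C\times\{0\}$.*

*Proof.* Diagonalize the quadratic form $\langle V'(x_0)v,v\rangle$ on $V(x_0)^\perp$. This gives orthogonal vectors $v_1,v_2$ on which the form equals $1$, so $\|v_1\times v_2\|\ge1/2$. Let $L$ send $1$, $i$, and $(0,1)$ to $v_1$, $v_2$, and $V(x_0)/\|V(x_0)\|^2$. By (1.5), formula (2.2) holds with $\omega=\frac12\langle\operatorname{curl}V(x_0),v_1\times v_2\rangle$. Change the sign of $v_2$ if necessary. $\square$

This change of variables preserves the quantities $\langle Vx,x'-x\rangle$.

**Lemma 2.6.** *Suppose that $\tau(f)=0$ and $Gx_0\ne0$. There are a bounded convex open neighborhood $U$ of $x_0$, a bounded function $\phi:U\to\mathbf R$, and constants $c_0,K>0$ such that*

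$$\phi(\gamma(1))-\phi(\gamma(0))\ge c_0e^{-K\operatorname{length}(\gamma)}\int_0^1\langle G\gamma,\gamma'\rangle\,du\tag{2.3}$$

*for every piecewise $C^1$ curve $\gamma$ in $U$ along which $\langle G\gamma,\gamma'\rangle\ge0$.*

*Proof.* Let $e=Gx_0/\|Gx_0\|$, and write $x=x_0+y+\zeta e$ with $y\perp e$. Near $x_0$ we have $Gx=g(x)(e-a(y,\zeta))$ with $a\perp e$. Choose $\eta>0$ so that, for $\|y\|,|\zeta|<4\eta$, the function $g$ lies between two positive constants, $\|a\|\le1$, and $a$ is $K$-Lipschitz.

For $\|y\|<\eta$ and $|c|\le2\eta$, let $h(y,c)=w(1)$, where

$$w'(u)=\langle a(uy,w(u)),y\rangle,\qquad w(0)=c.\tag{2.4}$$

Then $w(u)=h(uy,c)$ and $|h(y,c)-c|<\eta$. By Gronwall's inequality, $h$ is Lipschitz, and its difference quotients in $c$ lie in $[e^{-K\eta},e^{K\eta}]$. We claim that

$$h(y_1,c)-h(y_0,c)=\int_0^1\langle a(y_u,h(y_u,c)),y_1-y_0\rangle\,du,\qquad y_u=(1-u)y_0+uy_1.\tag{2.5}$$

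If $y_0,y_1$ are linearly dependent, this is (2.4). Otherwise, work in $E=x_0+\operatorname{span}\{y_0,y_1,e\}$, and let $a=(a_1,a_2)$ denote the components of $a$ in the plane of $y_0,y_1$. Direct calculation gives $\langle G_E,\operatorname{curl}G_E\rangle=-g^2R(a)$, where

$$R(a)=\partial_1a_2-\partial_2a_1+a_1\partial_\zeta a_2-a_2\partial_\zeta a_1.$$

So $R(a)=0$ almost everywhere.

Let $a^\nu$ be a mollification of $a$ at scale $\nu$. Then $R(a^\nu)(x)$ is an average, over points $x'$ within distance $\nu$ of $x$, of

$$(a_1^\nu(x)-a_1(x'))\,\partial_\zeta a_2(x')-(a_2^\nu(x)-a_2(x'))\,\partial_\zeta a_1(x').$$

Hence $|R(a^\nu)|\le4K^2\nu$. Define $w^\nu$ and $h^\nu$ by (2.4) with $a^\nu$ in place of $a$. For a direction $v$ in the plane, put $\xi(u)=\partial_vw^\nu(u)-u\langle a^\nu(uy,w^\nu(u)),v\rangle$, where $\partial_v$ acts on $y$. Differentiating (2.4) gives

$$\xi'=\langle\partial_\zeta a^\nu,y\rangle\,\xi-u\,R(a^\nu)\det(y,v),\qquad\xi(0)=0.$$

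Therefore $\nabla_yh^\nu=a^\nu(y,h^\nu)+O(\nu)$ uniformly. Since $h^\nu\to h$ uniformly, integration along the segment proves (2.5).

By (2.5), $h(\cdot,c)$ is $C^1$ with gradient $a(y,h)$. On $U=\{\|y\|<\eta,\ |\zeta|<\eta\}$, define $\phi\in(-2\eta,2\eta)$ by $h(y,\phi)=\zeta$. For a curve $\gamma=(y,\zeta)$ as in the statement, put $D(u)=\zeta(u)-h(y(u),\phi(\gamma(0)))$. Then $D(0)=0$ and

$$D'=\langle G\gamma,\gamma'\rangle/g(\gamma)+k(u)D,\qquad|k|\le K\|y'\|.$$

Thus $D(1)\ge(\sup g)^{-1}e^{-K\operatorname{length}(\gamma)}\int_0^1\langle G\gamma,\gamma'\rangle\,du\geq0$. Finally, $D(1)\le e^{K\eta}(\phi(\gamma(1))-\phi(\gamma(0)))$, which proves (2.3). $\square$

## 3. Main Results

**Theorem 3.1.** *Let $f$ be a $\rho$-contraction of a real Hilbert space $H$, and let $\tau=\tau(f)$. The path $t\mapsto x_t$ obtained from (1.2) has the following properties.*

1. *If $\tau=0$, then $V_2<\infty$ for all admissible data.*
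2. *If $\dim H\ge2$, there are minimization data for which $V_q=\infty$ for all $1\le q<2$.*
3. *If $\tau>0$, there are minimization data for which $V_q=\infty$ with $q=2+\tau/200$.*
4. *If $0<\tau\le(1-\rho)/4$, then $V_q<\infty$ for all admissible data and all $q>2+6\tau/(1-\rho)$.*

The path is bounded, so statement 3 also gives $V_2=\infty$. Statements 3 and 4 determine the order, but not the exact value, of the critical exponent minus two when $\rho$ is fixed and $\tau$ is small. The proof consists of four conclusions.

*Conclusion 1.* If $\tau=0$, every viscosity path of $f$ has $V_2<\infty$.

*Proof.* We may assume that $G\bar x\ne0$. Apply Lemma 2.6 at $\bar x$. If $x\preceq x'$ lie in $U$, then (2.1) and (2.3), used on the segment between them, give $\phi(x')-\phi(x)\ge c\|x'-x\|^2$ for a fixed $c>0$. These inequalities telescope along any chain in $U$, and $\phi$ is bounded. Lemma 2.3 completes the proof. $\square$

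*Conclusion 2.* If $\dim H\ge2$, there is a sequence as in Lemma 2.4 with $\sum_i\|x_{i+1}-x_i\|^q=\infty$ for all $q<2$.

*Proof.* Choose $x_\infty$ with $Gx_\infty=g_0e$, where $g_0>0$ and $\|e\|=1$. Fix $M>16/g_0$. For $j\ge2$, put

$$r_j=(j\log^2j)^{-1/2},\qquad c_j=x_\infty-Me\sum_{i\ge j}r_i^2,\qquad x_j=c_j+v_j.$$

Here $v_j=0$ for odd $j$, while $v_j\perp Gc_j$ and $\|v_j\|=r_j$ for even $j$. Put $c_\infty=x_\infty$ and $v_\infty=0$.

For large $i$ and $i<j\le\infty$, the distance $d=\|c_j-c_i\|$ is at least $Mr_i^2$, and

$$\begin{aligned}\langle Gx_i,x_j-x_i\rangle&=d\langle Gx_i,e\rangle+\langle Gx_i-Gc_j,v_j\rangle-\langle Gx_i-Gc_i,v_i\rangle\\&\ge dg_0/2-2(d+r_i)r_i-2r_i^2\ \ge\ dg_0/4-4r_i^2>0.\end{aligned}$$

Discard the initial terms. For even $j$ we have $\|x_{j+1}-x_j\|\ge r_j-Mr_j^2$, so the series diverges for $q<2$. $\square$

*Conclusion 3.* If $\tau>0$, there is a sequence as in Lemma 2.4 with $\sum_i\|x_{i+1}-x_i\|^q=\infty$ for $q=2+\tau/200$.

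*Proof.* We replace $G$ by a smooth field on a set of positive measure. We then build a family of rough chains for the smooth field and select one that meets this set often.

*Step 1: the smooth field.* Choose $E$ on which the quotient in (1.4) exceeds $3\tau/4$ on a set of positive measure. By Lemma 2.2, this set contains a compact set $S$ of positive measure on which $G_E$ agrees to first order with a $C^1$ field. Choose $x_0\in S$ such that every neighborhood of $x_0$ meets $S$ in positive measure, and apply Lemma 2.5 there.

In the new coordinates we obtain a $C^1$ field $W=(W_1,W_2)$ on $\mathbf C\times\mathbf R$ satisfying (2.2), with $\omega\ge3\tau/8$. Put $k(x,x')=\langle Wx,x'-x\rangle$. For $x\in S$, this equals $\langle Gx,x'-x\rangle$ evaluated at the corresponding points of $E$. The old and new norms are equivalent. It therefore suffices to find a convergent sequence in $S$ with $k(x_i,x_j)>0$ for $i<j\le\infty$ and a divergent sum of $q$th powers.

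Define

$$\sigma=\frac{\omega}{100(1+\omega)},\quad h=\sqrt{1+2\sigma},\quad\kappa=\frac{1+\sigma}2,\quad\delta=\frac{\omega h-\sigma}2,\quad Z=\frac\delta\sigma,$$

and define $q_*$ by $\sqrt\kappa=2^{-1/q_*}$. Then

$$0.7<\sqrt\kappa<\tfrac34,\qquad\tfrac12(Z+\delta)=\kappa Z,\qquad Z-1\ge48(1+\omega).\tag{3.1}$$

Since $\tau<1$, we have $\omega/(1+\omega)>\tau/4$. Hence

$$q_*=\frac2{1-\log_2(1+\sigma)}>2+2\sigma>q.$$

*Step 2: a family of curves.* Let $d>0$ be small, and put $d_n=d\kappa^{n/2}$. Below, implied constants do not depend on $d$ or $n$, and $o(1)$ refers to $d\to0$.

Assign to each dyadic interval $I\subset[0,1]$ a number $v_I\in\mathbf C$ as follows. Put $v_{[0,1]}=d$, and for the left and right halves $I',I''$ of $I$ put

$$v_{I'}=\tfrac12(1-ih)v_I,\qquad v_{I''}=\tfrac12(1+ih)v_I.$$

If $I$ has level $n$, that is, length $2^{-n}$, then $|v_I|=d_n$. By (2.2),

$$\langle W'(0)v_{I'},v_{I''}\rangle=\Big(\frac{1-h^2}4+\frac{\omega h}2\Big)d_n^2=\delta d_n^2.\tag{3.2}$$

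Fix a closed ball $\mathcal B$ centered at $0$ on which $W_2\ge1/2$, and let $\hat x$ be the projection of $x$ onto $\mathcal B$. For $w\in\mathbf C$ and $c\in\mathbf R$, put

$$J(x;w,c)=\Big(w,\ \frac{c-\langle W_1\hat x,w\rangle}{W_2\hat x}\Big).$$

Then $\langle Wx,J(x;w,c)\rangle=c$ for $x\in\mathcal B$. Both the norm of $J$ and its Lipschitz constant in $x$ are $O(|w|+|c|)$.

For $p\in\mathbf C\times\mathbf R$, define $X_p(0)=p$ and $X_p(1)=p+J(p;d,Zd^2)$. If $I=[a,b]$ has level $n$ and midpoint $m$, define

$$X_p(m)=\tfrac12\big(X_p(a)+X_p(b)\big)+J\big(X_p(a);-\tfrac{ih}2v_I,\tfrac12\delta d_n^2\big).\tag{3.3}$$

The $\mathbf C$-component of the increment of $X_p$ over $I$ is then $v_I$.

The piecewise linear interpolants at levels $n$ and $n+1$ differ by $O(d_n)$. So $X_p(u)$ extends to a continuous function of $(p,u)$, with $\|X_p(u)-p\|\le C_1d$ for a constant $C_1$.

Let $\Lambda_n$ be the largest Lipschitz constant of $p\mapsto X_p(u)-p$ over the endpoints $u$ of intervals of level $n$. By (3.3), $\Lambda_0=O(d)$ and $\Lambda_{n+1}\le\Lambda_n+O(d_n)(1+\Lambda_n)$. For small $d$ it follows that $\Lambda_n\le1/2$ for all $n$. Thus $p\mapsto X_p(u)$ is a bi-Lipschitz homeomorphism of $\mathbf C\times\mathbf R$ for every $u$.

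Consequently, for every $u$, the set of $p$ with $X_p(u)\in S$ and $\|X_p(u)\|\le d$ has positive measure. By Fubini's theorem, there is a point $p$ with $\|p\|\le(C_1+1)d$ for which

$$\Theta=\{u\in[0,1]:X_p(u)\in S\}$$

has positive measure. Write $X=X_p$. This curve stays within distance $O(d)$ of $0$, hence in $\mathcal B$.

*Step 3: the curve is a chain.* Along the curve we have $W_1=O(d)$, so the real component of the $J$-term in (3.3) is $O(d\,d_n)$. Since $\sqrt\kappa>0.7>1/2$, induction shows that the increment of $X$ over an interval $I$ of level $n$ is $(v_I,0)+O(d\,d_n)$. Because $W$ is $C^1$, any two dyadic intervals $I=[a,b]$ and $\tilde I=[\tilde a,\tilde b]$ therefore satisfy

$$\langle WX(b)-WX(a),X(\tilde b)-X(\tilde a)\rangle=\langle W'(0)v_I,v_{\tilde I}\rangle+o(1)|v_I||v_{\tilde I}|,\tag{3.4}$$

uniformly in $I$ and $\tilde I$.

Abbreviate $k(X(a),X(b))$ to $k[a,b]$. For $a_0<\dots<a_N$ we have the identity

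$$k[a_0,a_N]=\sum_jk[a_{j-1},a_j]-\sum_{i<j}\langle WX(a_i)-WX(a_{i-1}),X(a_j)-X(a_{j-1})\rangle.\tag{3.5}$$

We claim that, for small $d$,

$$|k[a,b]-Zd_n^2|\le d_n^2\quad\text{for every dyadic interval }[a,b]\text{ of level }n.\tag{3.6}$$

At level $0$ the left side vanishes. For the induction step, (3.3) gives $k[a,m]=\frac12(k[a,b]+\delta d_n^2)$. By (3.5), (3.4), and (3.2),

$$k[m,b]=k[a,b]-k[a,m]+(\delta+o(1))d_n^2=\tfrac12(k[a,b]+\delta d_n^2)+o(1)d_n^2.$$

By (3.1), both numbers are within $(\frac12+o(1))d_n^2$ of $Zd_{n+1}^2$. This error is at most $\kappa d_n^2=d_{n+1}^2$ for small $d$, which proves (3.6).

Now let $a<b$ be arbitrary dyadic rationals, and split $[a,b]$ into maximal dyadic intervals. At most two of them have any given level. If $n$ is the smallest level that occurs, then $2^{-n}\le b-a\le4\cdot2^{-n}$. The sum of the numbers $|v_I|$ is at most $2d_n/(1-\sqrt\kappa)\le8d_n$. Also, $|\langle W'(0)v,w\rangle|\le(1+\omega)|v||w|$ on $\mathbf C$. Hence (3.4)–(3.6) give

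$$k[a,b]\ge(Z-1)d_n^2-32(1+\omega+o(1))d_n^2\ge d_n^2,\qquad\|X(b)-X(a)\|\le9d_n.$$

Fix $d$ so small that all these estimates hold. Since $d_n=d\,2^{-n/q_*}$, continuity yields

$$k[a,b]\ge d^2\Big(\frac{b-a}4\Big)^{2/q_*}>0,\qquad\|X(b)-X(a)\|\le9d(b-a)^{1/q_*}\tag{3.7}$$

for all $0\le a<b\le1$.

*Step 4: extraction of a sequence.* Let $\Theta'\subset\Theta$ have positive measure $|\Theta'|$, and choose $\eta>0$ with $9\eta^{1/q_*}\le1/4$. By the Lebesgue density theorem, for large $n$ at least $|\Theta'|2^{n-1}$ intervals $I$ of level $n$ satisfy $|I\setminus\Theta'|<\eta|I|$.

Each such interval contains interior points $a'<b'$ of $\Theta'$ within $\eta|I|$ of its two endpoints. Since $|v_I|=d_n$, (3.7) gives $\|X(b')-X(a')\|\ge d_n/2$. So $\Theta'$ contains a finite increasing sequence along which the sum of $q$th powers of the increments of $X$ is at least

$$|\Theta'|\,2^{n-1}(d/2)^q\,2^{-nq/q_*}.$$

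This tends to infinity with $n$, because $q<q_*$.

Choose $b_0<b_1<\cdots$ in $[0,1]$ so that each set $\Theta\cap(b_{j-1},b_j)$ has positive measure. In each of these sets, take a finite sequence whose sum is at least $1$. Concatenation gives a strictly increasing sequence $u_i\to u_\infty$ in $\Theta$. By (3.7), the points $x_i=X(u_i)$ have the required properties. $\square$

*Conclusion 4.* If $0<\tau\le\mu/4$, every viscosity path of $f$ has $V_q<\infty$ for $q>2+6\tau/\mu$.

*Proof.* Assume that $G\bar x=g_0e$ with $g_0>0$ and $\|e\|=1$. We work in the ball of radius $R$ about $\bar x$, and $o(1)$ now refers to $R\to0$. Put

$$z(x,x')=\int_0^1\langle G(x+u\Delta),\Delta\rangle\,du,\qquad\Delta=x'-x.$$

If $x\preceq x'$, then $z\ge\mu\|\Delta\|^2/2$ by (2.1). Moreover, $z=O(R)$ and $g_0|\langle e,\Delta\rangle|\le z+2R\|\Delta\|$. Hence $|\langle e,\Delta\rangle|=o(1)\sqrt z$.

Let $x\preceq x'\preceq x''$ have increments $\Delta_1,\Delta_2$, and let $z_1,z_2$ be the corresponding values of $z$. Choose $E$ to contain these three points and the direction $e$. In our ball, $G_E/\|G_E\|=e+o(1)$, so $|\langle\operatorname{curl}G_E,e\rangle|\le2\tau+o(1)$ almost everywhere.

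The component of $\Delta_1\times\Delta_2$ orthogonal to $e$ has norm $\|\langle e,\Delta_2\rangle\Delta_1-\langle e,\Delta_1\rangle\Delta_2\|=o(1)\sqrt{z_1z_2}$. Therefore

$$|\langle\operatorname{curl}G_E,\Delta_1\times\Delta_2\rangle|\le(4\tau/\mu+o(1))\sqrt{z_1z_2}\quad\text{almost everywhere in the ball}.$$

This bound is preserved by mollification. Stokes' theorem on the triangle with vertices $x,x',x''$ then gives $|z_1+z_2-z(x,x'')|\le(2\tau/\mu+o(1))\sqrt{z_1z_2}$. Thus, for fixed $\theta\in(\tau/\mu,1/2)$ and small $R$,

$$z(x,x'')\ge(1-\theta)(z_1+z_2).$$

By induction, the squared increments of a chain with $2^k$ steps in the ball have sum $O((1-\theta)^{-k})$.

The $N$ longest steps of any finite chain are steps of a subchain with at most $2N$ steps. After padding this subchain with repeated points, we find that the $N$th longest step is $O(N^{-\frac12\log_2(2-2\theta)})$. So $V_q<\infty$ whenever $q>2/\log_2(2-2\theta)$. Finally, $2/\log_2(2-2u)\le2+6u$ on $[0,1/4]$, by convexity and comparison at the endpoints. Let $\theta\downarrow\tau/\mu$. $\square$

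*Proof of Theorem 3.1.* Statements 1 and 4 follow from Conclusions 1 and 4. Statements 2 and 3 follow from Conclusions 2 and 3 together with Lemma 2.4. $\square$

Combining the theorem with Example 1.3 shows that the critical dimension is three.

**Corollary 3.2.** *If $\dim H\le2$, then $V_2<\infty$ for every contraction and all admissible data. If $\dim H\ge3$ and $f(x)=Lx+b$ is an affine contraction, then $V_2<\infty$ for all admissible data if and only if $L=L^*$. When $L\ne L^*$, some minimization data have $V_q=\infty$ for $q=2+\|L-L^*\|/400$.*

From dimension three on, finite quadratic variation also characterizes the selection rule itself.

**Corollary 3.3.** *Let $\dim H\ge3$, and let $f$ be a contraction. Then $V_2<\infty$ for all admissible data if and only if there is a continuous function $\Phi:H\to\mathbf R$ with the following property. For every nonempty closed convex set $C$, the fixed point of $P_Cf$ is the only minimizer of $\Phi$ on $C$.*

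*Proof.* The fixed point of $P_Cf$ is the point $x\in C$ with $x\preceq x'$ for all $x'\in C$. Taking segments for $C$, we see that the stated property is equivalent to

$$x\preceq x',\quad x\ne x'\quad\Longrightarrow\quad\Phi(x)<\Phi(x').\tag{3.8}$$

By Theorem 3.1, we must show that such a $\Phi$ exists exactly when $\tau(f)=0$.

Suppose that $\tau(f)>0$. Apply Lemma 2.5 to some $G_E$ at a point where $\tau_0>0$. For $x_j=(de^{ij\theta},0)$ and $\theta=2\pi/N$,

$$\langle Wx_j,x_{j+1}-x_j\rangle=d^2(\cos\theta-1+\omega\sin\theta)+o(d^2).$$

This is positive if $N$ is large and then $d$ is small. Since $x_N=x_0$, (3.8) is impossible.

Suppose that $\tau(f)=0$, and translate so that $G0=0$. A piecewise $C^1$ path $v$ in the unit sphere has a unique *lift* $\gamma=e^\ell v$ with a prescribed initial value of $\ell$ and $\langle G\gamma,\gamma'\rangle=0$. Indeed, the equation is

$$\ell'=-\langle G\gamma,v'\rangle/\langle G\gamma,v\rangle,$$

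whose right side is locally Lipschitz in $\ell$ and at most $2\|v'\|/\mu$ in absolute value. Each function $\phi$ from Lemma 2.6 is constant along lifts and strictly increasing along rays, within its neighborhood.

For a fixed initial point, the endpoint of the lift depends only on the endpoint of $v$. To see this, note that two paths with common endpoints miss some point of the sphere, since $\dim H\ge3$. Stereographic projection from that point and linear interpolation give a homotopy $v_\sigma$ between them, with lifts $\gamma_\sigma$.

Fix $\sigma_0$. Choose $0=u_0<\dots<u_N=1$ so that $\gamma_\sigma([u_{i-1},u_i])$ lies in a neighborhood $U_i$ from Lemma 2.6, with function $\phi_i$, for all $\sigma$ near $\sigma_0$. We show by induction that $\sigma\mapsto\gamma_\sigma(u_i)$ is a lift of $\sigma\mapsto v_\sigma(u_i)$ near $\sigma_0$. This is clear for $i=0$. If it holds for $i-1$, then $\phi_i(\gamma_\sigma(u_i))=\phi_i(\gamma_\sigma(u_{i-1}))$ is independent of $\sigma$. The assertion for $i$ follows because $\phi_i$ is injective on rays. For $i=N$, we conclude that $\gamma_\sigma(1)$ is locally constant in $\sigma$, hence constant.

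Fix a unit vector $v_*$. For $x\ne0$, let $\Phi(x)$ be the norm of the endpoint of the lift that starts at $x$ and lies over a path to $v_*$. Put $\Phi(0)=0$. Then $\Phi$ is constant along lifts, and it is continuous and strictly increasing along rays. Also $\Phi(x)\le e^{2\pi/\mu}\|x\|$, so $\Phi$ is continuous at $0$.

Points near a given $x_1\ne0$ are joined to the ray through $x_1$ by short lifts. Hence $\Phi$ is continuous at $x_1$, and near $x_1$ it orders points in the same way as $\phi$. If $x\preceq x'$ and $x\ne x'$, then (2.1) shows that the segment $(x,x']$ avoids $0$. By (2.1) and (2.3), $\Phi$ increases strictly along this segment. This proves (3.8). $\square$

The restriction on the dimension is needed. For $f(x)=-i\rho x$ on $\mathbf C$ with $\rho>0$, a regular polygon with many vertices violates (3.8), although $V_2$ is always finite.

We turn to the inner limit. Fix $f$, $A$, and $\lambda$. Call $t\in(0,1)$ *regular* if $s\mapsto x_{s,t}$ has finite quadratic variation for all $(F,B,r)$ that make the data admissible.

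**Corollary 3.4.** *A value $t$ is regular if and only if $\tau(f_t)=0$. If $t$ is not regular, there is a convex $C^\infty$ function $\psi$ such that the data $F=0$, $B=\nabla\psi$, $r=1$ are admissible and $s\mapsto x_{s,t}$ has infinite $(2+\tau(f_t)/200)$-variation.*

*If three values of $t$ are regular, then all are, and the outer path $t\mapsto x_t$ has finite quadratic variation as well. In $\mathbf R^3$, any two distinct values in $(0,1)$ are the only regular ones for suitable $f$, $A$, and $\lambda$.*

*Proof.* Apply Conclusions 1 and 3 and Lemma 2.4 to the contraction $f_t$. For $F=0$, $B=\nabla\psi$, and $r=1$, equation (1.2) becomes $(1-s)\nabla\psi(x)+sG_tx=0$. The set $EP(F,B)=\arg\min\psi$ is nonempty, bounded, closed, and convex. So $\Omega\ne\emptyset$ by the existence theorem for continuous monotone variational inequalities on such sets [19, Chapter III]. This proves the first two assertions.

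At almost every point of each $E$, the expression $\langle(G_t)_E,\operatorname{curl}(G_t)_E\rangle$ is a polynomial in $t$ of degree at most two. If it vanishes for three values, it vanishes for all $t$. This includes $t=1$, so $\tau(f)=0$ and Theorem 3.1 applies.

For the last assertion, let $t_1\ne t_2$ be given. Choose $b_1,b_2\in C_c^\infty(\mathbf R^3)$ that equal the first and second coordinate functions near $e_3=(0,0,1)$. Put

$$m=1+\varepsilon b_1,\qquad\varphi=\tfrac12\|x\|^2+\varepsilon b_2,\qquad G_t=(1-u)I+u\,m\nabla\varphi,\qquad u=\frac{t-t_1}{t_2-t_1}.$$

The maps $I-G_0$ and $I-G_1$ have Lipschitz constants $O(\varepsilon)$. For small $\varepsilon>0$, it follows that $f=I-G_1$ is a contraction and that $A=G_0$ is $\alpha$-inverse strongly monotone with $\alpha>1/2$. Taking $\lambda=1$, we have $G_t=I-f_t$. Finally,

$$\langle G_t,\operatorname{curl}G_t\rangle=u(1-u)\langle x,\nabla m\times\nabla\varphi\rangle.$$

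This vanishes identically for $t=t_1$ and $t=t_2$. For every other $t$, it equals $u(1-u)\varepsilon^2\ne0$ at $e_3$. $\square$
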